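# Multi-Layer Transformers Can Be Updated in Subpolynomial Time per Token Edit

Claude

*Autonomous unpublished manuscript*

## Abstract

Editing one token of a transformer's input can change the hidden state of every token that attends to it, so cached keys and values become stale from the second layer on. Can a multi-layer softmax transformer be kept up to date without another pass over the text? We prove that it can when the logits are bounded, and we determine the threshold. Consider texts of at most $n$ tokens, head dimension $O(\log n)$, and $m$ layers with logit bound $R$ and analytic modules of regularity $\Lambda$. We give a deterministic data structure that supports any number of insertions, deletions and output queries, each in $n^{o(1)}$ worst-case time and with $1/\mathrm{poly}(n)$ error. It requires $R+m\log\Lambda=o(\log n)$ for bidirectional attention and $mR+m\log\Lambda=o(\log n)$ for causal attention. Under the Strong Exponential Time Hypothesis (SETH), both conditions are necessary, our time bound is optimal up to the constant in its exponent, and no such result holds for ReLU. As applications, token-by-token masked diffusion sampling and the computation of all leave-one-out predictions take almost linear total time.

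## 1 Introduction

Large Language Models (LLMs) built on the transformer [VSP+17] often work on a text that keeps changing. A writing assistant follows a document as it is revised. An agent corrects a record in its context. A masked diffusion model fills in one position and then reads the sequence again. In each case, consecutive inputs differ in very few tokens.

The key-value (KV) cache handles one kind of change, namely appending a token to a causal model. An edit in the middle invalidates the cache of the whole suffix, and under bidirectional attention it invalidates the cache of the whole text. Sharir and Anandkumar [SA23] posed the problem of incremental inference for transformers and identified this cascade as the obstacle. They avoided it by changing the architecture. Recent systems keep the architecture and repair a heuristically chosen part of the cache [TCW+26, MML26, YGH+26].

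Theory has addressed a single attention layer [BSZ24], where an edit changes only one key and one value. For several layers and inverse-polynomial error, the best guarantee we know of comes from recomputation. This takes $n^{1+o(1)}$ time per edit when the logits are bounded [AS23, LSS+24]. In this work, we reduce the time to $n^{o(1)}$ and characterize the depths and logit bounds for which that is possible.

### 1.1 Key background

We begin with the model. Throughout, $\|\cdot\|$ is the entrywise maximum norm.

**Definition 1.1 (Multi-layer transformer).** There are $m$ layers with $H$ heads each. A head $b$ has token-wise maps $q_b,k_b$ into $\mathbb R^{d_h}$ and $v_b$ into $\mathbb R^d$. On a text $x_1,\dots,x_N\in\mathbb R^d$, token $i$ attends to $\mathcal N_b(i)=[i]$ if $b$ is *causal*, and to $\mathcal N_b(i)=[N]$ if $b$ is *bidirectional*. Starting from $h_i^0=x_i$, layer $\ell$ computes

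$$
o_{i,b}=\frac{\sum_{j\in\mathcal N_b(i)}\exp\big(q_b(h_i^{\ell-1})^\top k_b(h_j^{\ell-1})\big)\,v_b(h_j^{\ell-1})}{\sum_{j\in\mathcal N_b(i)}\exp\big(q_b(h_i^{\ell-1})^\top k_b(h_j^{\ell-1})\big)},
\qquad h_i^\ell=g_\ell\big(h_i^{\ell-1},(o_{i,b})_b\big)\in\mathbb R^d,
$$

where $b$ ranges over its heads. The model is an *encoder* if all heads are bidirectional and a *decoder* if all are causal. Mixtures are allowed.

The map $g_\ell$ contains the output projection, residual connections, normalization and MLP. For a real set $\Omega$, let $\Omega^\delta$ be its open $\delta$-neighborhood in complex space.

**Definition 1.2 (Regularity).** A map is *$\Lambda$-regular on $\Omega$* if it is holomorphic and bounded by $\Lambda$ on $\Omega^{1/\Lambda}$, is real at real points, and can be evaluated to $\beta$ bits at real points of $\Omega^{1/(2\Lambda)}$ in $\mathrm{poly}(\Lambda,\beta)$ time.

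A transformer is *$(\Lambda,R)$-regular* if $d_h=O(\log n)$, $\Lambda\ge\max\{d,d_h,H,\log n\}$, and there are sets $\Omega_0,\dots,\Omega_m\subseteq\mathbb R^d$ such that, in each layer $\ell$:

- $q_b,k_b,v_b$ are $\Lambda$-regular on $\Omega_{\ell-1}$, and $\|q_b\|_2^2,\|k_b\|_2^2\le R$ there;
- $g_\ell$ is $\Lambda$-regular on $\Omega_{\ell-1}\times\prod_b\mathrm{conv}\,v_b(\Omega_{\ell-1})$ and maps this set into $\Omega_\ell$.

Its *gain* is

$$
\Phi:=\begin{cases}R+m\log\Lambda&\text{for an encoder,}\\ mR+m\log\Lambda&\text{otherwise.}\end{cases}
$$

Standard smooth blocks are regular (Section 3.1).

**Definition 1.3 (Dynamic transformer maintenance).** Fix a transformer and a constant $c\ge1$. Maintain a text of length $1\le N\le n$, whose tokens lie in $\Omega_0$ and have $O(\log n)$-bit entries, under two operations.

- **Edit** inserts or deletes one token at a given position.
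- **Query**$(i)$ returns $\widetilde h$ with $\|\widetilde h-h_i^m\|\le n^{-c}$, where $h_i^m$ is the exact output on the current text.

A substitution is two edits.

### 1.2 Our contributions

**Theorem 1.4 (Main result, informal version of Theorems 4.1 and 4.2).** *If $\Phi=o(\log n)$, a regular transformer can be maintained deterministically in $n^{o(1)}$ worst-case time per operation. If $\Phi=\Omega(\log n)$, then under SETH the task requires $n^{\Omega(1)}$ time per operation.*

Queries and keys with entries $o(\sqrt{\log n})$, with logits divided by $d_h$, give $R=o(\log n)$. At constant depth, our condition on the logits is therefore the usual condition for a single almost linear forward pass [AS23].

We contribute the following.

- We give a data structure for any mixture of causal and bidirectional heads. Its error does not grow with the number of edits, and the edits may depend on earlier answers (Theorem 4.1).
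- We prove that the threshold on $\Phi$ is sharp (Theorem 4.2). In some parameter ranges, encoders can be updated in subpolynomial time while decoders need nearly linear time.
- We prove that our time bound is optimal up to the constant in its exponent (Theorem 4.3). We also show that ReLU, or rotary positions that shift after an insertion, force nearly linear time (Theorem 4.4).
- We reduce the total time of masked diffusion sampling and of leave-one-out evaluation from $n^{2+o(1)}$ to $n^{1+o(1)}$ (Section 6).

## 2 Related Work

**Attention acceleration.** Alman and Song [AS23] use polynomial approximations of the exponential [AA22] to obtain a low-rank attention matrix when entries are bounded. Liang, Sha, Shi, Song and Zhou [LSS+24] apply this factorization in every layer to approximate gradients. They handle causal masks by prefix sums, as in [KVPF20, LLS+24]. We use the same layerwise factorization and prove the error bounds that we need. Static lower bounds for multi-layer transformers appear in [SXYY26].

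**Inference on changing inputs.** Van den Brand, Song and Zhou [BSZ24] give algorithms and conditional lower bounds for one attention layer under changes to its keys and values. Sharir and Anandkumar [SA23] remove the softmax and add vector quantization, and they evaluate the speedup empirically. Tian et al. [TCW+26] bound the error of one head in terms of the staleness of its cache, and use this bound to guide a repair heuristic. Approximate caches for diffusion models also select which states to recompute [CSLY26].

**Higher-order expansions.** Taylor expansions have been used to predict the effect of deleting training data [GJB19, Gun26]. Those methods expand around one reference data set, and the number of deletions they tolerate depends on a stability assumption. We also use three classical tools: the Newton homotopy [AG90], composition of truncated Taylor maps [Ber89], and balanced trees for products in a monoid (see [FMS97]). Composing first-order expansions along a guessed trajectory underlies the parallel evaluation of recurrent networks in [LZSK24]. Hahn [Hah20] showed that one token has influence $O(1/n)$ on the others in a fixed soft-attention encoder, and Lemma B.3 is a quantitative relative of that result. Our lower bounds use the framework of dynamic reductions from SETH [AV14].

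**Roadmap.** Section 3 defines the objects that the data structure stores. Section 4 states the algorithm and the theorems, and Section 5 explains the ideas behind them. Section 6 gives applications and Section 7 concludes. Complete proofs are in the appendix.

## 3 Preliminary

**Notations.** We write $[N]=\{1,\dots,N\}$ and call the current index of a token its *rank*. Logarithms are natural unless a base is shown. We take $n$ sufficiently large, so in particular $\Lambda\ge16$. The product $q^\top k$ is bilinear also for complex vectors. For a power series $P$, we write $[P]_p$ for its truncation to total degree at most $p$.

### 3.1 Regular modules

Consider pre-norm blocks with LayerNorm or RMSNorm, stabilized by $\epsilon_0>0$, and with GELU, SiLU or SwiGLU. Let $W$ bound the widths, weights, input entries, $H$, $m$, $1/\epsilon_0$ and $\log n$. The residual stream stays in a box of radius $\mathrm{poly}(W)$.

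If $\|\mathrm{Im}\,z\|^2\le\epsilon_0/2$, then $\epsilon_0+\sum_jz_j^2/d$ has real part at least $\epsilon_0/2$. Also, GELU and SiLU are holomorphic and $O(|z|)$ on $|\mathrm{Im}\,z|\le1$. Each module composes a constant number of such maps with linear maps and products. By Fact A.2, it is $\mathrm{poly}(W)$-regular. The bound $R$ is a separate assumption on the query and key weights.

Positional labels are part of $x_i$ and stay with their token. This covers absolute and rotary encodings under substitutions, since a token can carry its own sines and cosines. It also covers insertions with gapped position labels, as in [SA23].

### 3.2 Low-rank states

Let $\tau:=n^{-c-5}$. Let $\kappa$ be the least positive integer with $e^{R+1}(e(R+1)/\kappa)^\kappa\le\tau$. Define

$$
\phi(q):=\big(q^\alpha/\sqrt{\alpha!}\big)_{|\alpha|\le\kappa}\in\mathbb C^r,\qquad r:=\binom{d_h+\kappa}{\kappa},\qquad \Gamma:=r\,e^{16\Phi}.
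$$

Then $\phi(q)^\top\phi(k)$ is the degree-$\kappa$ Taylor polynomial of $\exp(q^\top k)$. If $\Phi=o(\log n)$, then $\Gamma=n^{o(1)}$ (Fact A.1).

**Definition 3.1 (Messages and states).** Let $b$ be a head of layer $\ell$. Put $\bar v_b:=(v_b,1)$, and define the *message* $\psi_b(h):=\phi(k_b(h))\bar v_b(h)^\top$. Let $\mathcal N_b^-(i)$ be $[i-1]$ if $b$ is causal and $[N]$ otherwise. The *true state* $S_i$ has one block per head:

$$
S_{i,b}:=\sum_{j\in\mathcal N_b^-(i)}\psi_b(h_j^{\ell-1}).
$$

States have dimension $D=mHr(d+1)\le\Gamma$. Let $\Pi$ be the projection onto the causal blocks. We use the scaled norm

$$
\|Z\|_{(i)}:=\max_b\frac{\|Z_b\|}{|\mathcal N_b(i)|},\qquad\text{which satisfies}\qquad \frac{\|Z\|}{n}\le\|Z\|_{(i)}\le\frac{\|Z\|}{i}.
$$

Given a state, we can run one token through all layers without reading the other tokens.

**Definition 3.2 (Local run).** Given a token $x$ and $Z\in\mathbb C^D$, set $\widehat h^0=x$. For each layer $\ell$ and its heads $b$, set

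$$
\begin{aligned}
G_b(x,Z)&:=\psi_b(\widehat h^{\ell-1}),\\
(\nu_b,\zeta_b)&:=\phi(q_b(\widehat h^{\ell-1}))^\top\big(Z_b+\mathbf 1[b\text{ causal}]\,G_b(x,Z)\big)\in\mathbb C^d\times\mathbb C,\\
\widehat h^\ell&:=g_\ell\big(\widehat h^{\ell-1},(\nu_b/\zeta_b)_b\big).
\end{aligned}
$$

Finally, let $F(x,Z):=\widehat h^m$.

The maps $F(x,\cdot)$ and $G(x,\cdot)$ are holomorphic on the open set where the run is defined. The map $G$ is *triangular*: its blocks in layer $\ell$ depend only on blocks of $Z$ in earlier layers.

### 3.3 Anchors and jets

We fix the parameters

$$
p:=\Big\lceil\sqrt{\log n/\log\Gamma}\Big\rceil,\qquad K:=\lceil\tau^{-1/p}\rceil,\qquad \eta:=\frac1{4K\Gamma^3},\qquad B:=\lceil16\Gamma^4/\eta\rceil .
$$

When $\Phi=o(\log n)$, all of $K$, $1/\eta$ and $B$ are $n^{o(1)}$.

**Definition 3.3 (Anchors and jets).** Each token stores an *anchor* $A_i\in\mathbb R^D$, which is *valid* if $\|A_i-S_i\|_{(i)}\le\eta$. For $t\in\mathbb C$ and $y\in\mathbb C^D$ near zero, let

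$$
\mathcal J_i(t,y):=G\big(x_i,(1-t)A_i+y\big)-(1-t)\,G(x_i,A_i).
$$

The *jet* of the token is the Taylor polynomial $J_i:=[\mathcal J_i]_p$ at the origin. For $D$-tuples of polynomials of degree at most $p$ with no constant term, define

$$
(P*Q)(t,y):=\big[P(t,y)+Q\big(t,y+\Pi P(t,y)\big)\big]_p .
$$

The jet $J_i$ has no constant term, and it depends only on $x_i$ and $A_i$. The product $*$ is associative with identity $0$ (Lemma C.1).

## 4 Main Results

Section 4.1 presents the data structure, Section 4.2 presents the lower bounds, and Section 4.3 compares them with earlier results.

### 4.1 Fast updates for multi-layer transformers

**Theorem 4.1 (Main result, upper bound).** *Consider a $(\Lambda,R)$-regular transformer with $\Phi=o(\log n)$, and any constant $c\ge1$. Algorithm 1 solves dynamic transformer maintenance deterministically, using numbers of $\mathrm{polylog}(n)$ bits. Every operation takes worst-case time*

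$$
T=\exp\big(O(\sqrt{\log n\cdot\log\Gamma})\big)=n^{o(1)}.
$$

*For a text of $N$ tokens, the initialization time and the space are $O(NT)$.*

*Proof.* Lemma D.2 shows that the anchors are valid whenever State is called. Lemma C.2 then gives the error bound. Lemmas E.1 and E.2 give the precision and the running time. ∎

**Algorithm 1: Dynamic multi-layer transformer**

```
data structure DynamicTransformer
members
    An AVL tree with one leaf per token, in text order.
    Leaf i stores x_i, A_i, J_i and a distinct time stamp.
    Each node stores its leaf count, its oldest stamp,
        and the *-product of its jets in order.

procedure Solve                          // layer by layer, by prefix sums
    Set the anchors so that A_{i,b} = Σ_{j ∈ N_b^-(i)} G_b(x_j, A_j).

procedure Init
    Solve, then compute all jets, assign stamps and build the tree.

procedure State(i)                       // Lemma C.2
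    P ← J_1 * ... * J_N;   Q ← J_1 * ... * J_{i-1};   z ← 0
    repeat m times:  z(t) ← [(I − Π) P(t, z(t))]_p
    return the polynomial [z(t) + Π Q(t, z(t))]_p evaluated at t = 1

procedure Query(i)
    return F(x_i, State(i))

procedure Refresh(i)
    A_i ← State(i), and give token i the newest stamp.
    Recompute J_i and its ancestors.

procedure Edit                           // Lemma D.2
 1  Y ← State(j), where j is adjacent to the insertion point
        (for a deletion, any j).
 2  Apply the edit. An inserted token gets the anchor Y.
 3  if N ≤ B then Solve
    else for i = 1..B:  A_i ← (I − Π) Y + Π Σ_{j<i} G(x_j, A_j)
 4  Recompute the jets of the changed anchors and repair the tree.
 5  Refresh the inserted token, if any, and tokens 1..min(B, N).
 6  for s = 0..⌈log_2 n⌉+1, repeat B times:
        Refresh the oldest-stamped of the first min(2^s, N) tokens.
```

### 4.2 Matching lower bounds

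We assume SETH for randomized algorithms and take $c=3$. A data structure has *cost* $T$ if initialization on $N$ tokens followed by $k$ operations takes $O((N+k)T)$ time, with each answer correct with probability at least $2/3$. The parameters $m,R,\Lambda\le n$ are functions of $n$ computable in $\mathrm{polylog}(n)$ time. Each theorem below holds both for encoders and for decoders.

**Theorem 4.2 (Main result, lower bound).** *Let $m\ge2$ and $\Lambda\ge\log^5n$. Suppose that $\Phi\ge\alpha\log n$ for a constant $\alpha>0$ and all large $n$. For every $\epsilon>0$, no data structure for $m$-layer $(\Lambda,R)$-regular transformers has cost $n^{\min\{1,\alpha/8\}-\epsilon}$. This holds even with one head per layer and width $O(\log n)$.*

For example, let $m=R=\lceil\log^{2/3}n\rceil$ and $\Lambda=\log^5n$. Encoders can then be maintained in $n^{o(1)}$ time, while decoders cannot be maintained in $n^{1-\epsilon}$ time.

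**Theorem 4.3 (Optimality of the time bound).** *There is a constant $\gamma>0$ such that the following holds. Let $\Lambda$ be nondecreasing, with $\log^5n\le\Lambda\le n^{o(1)}$ and $\Lambda(2n)=O(\Lambda(n))$. No data structure for two-layer $(\Lambda,0)$-regular transformers with $d_h=1$ has cost $\exp(\gamma\sqrt{\log n\cdot\log\Lambda})$.*

These models have $\Gamma=\Lambda^{\Theta(1)}$. Hence the exponent in Theorem 4.1 is optimal, up to a constant factor, as a function of $n$ and $\Gamma$. The hard texts have length $n^{o(1)}$, so the theorem does not address the variant in which $N=\Theta(n)$ is promised.

**Theorem 4.4 (Necessity of the modeling assumptions).** *For every $\epsilon>0$, cost $n^{1-\epsilon}$ is impossible for two-layer models of width $O(\log n)$ in each of the following cases.*

- **Part 1.** *The logits are zero, the value maps are linear, and the maps $g_\ell$ are constant-depth ReLU networks with weights in $\{0,\pm1\}$.*
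- **Part 2.** *The model is $(\log^5n,2)$-regular, except that the first layer applies rotary encoding [SAL+24] according to current ranks.*

### 4.3 Beyond the previous work

The data structure of [BSZ24] maintains one attention layer. It cannot be stacked efficiently, because one edit to the first layer causes up to $n$ edits to the second. The factorizations of [AS23, LSS+24] can be stacked, but they read the whole text after each edit. The methods of [SA23, TCW+26] do not give a worst-case accuracy guarantee for the original model.

Theorem 4.1 gives that guarantee for the original multi-layer softmax model. It saves a factor of $n^{1-o(1)}$ over recomputation.

## 5 Technical Overview

### 5.1 Why low rank is not enough

Low rank compresses the context of token $i$ into the short vector $S_i$. In the first layer, an edit changes one term of the sum that defines $S_i$. In later layers it changes every term.

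In an encoder, each term moves by at most $n^{o(1)}/N$, which suggests ignoring the change for a while. However, the resulting output error can be of order $1/N$ after one edit. That is as large as the effect of the edit itself. To reach error $n^{-c}$, we must account for all the small changes without visiting the tokens.

### 5.2 Recovering exact states from stale ones

The anchors were computed at different times, so they need not correspond to any single text. We measure their inconsistency by the residuals

$$
\rho_{i,b}:=A_{i,b}-\sum_{j\in\mathcal N_b^-(i)}G_b(x_j,A_j).
$$

We then remove the residuals gradually:

$$
Z_{i,b}(t)=(1-t)\rho_{i,b}+\sum_{j\in\mathcal N_b^-(i)}G_b(x_j,Z_j(t)). \tag{1}
$$

At $t=0$ the solution is the list of anchors. At $t=1$ it is the low-rank forward pass on the current text.

If the anchors are valid, $Z_i(t)$ is holomorphic and bounded on the large disc $|t|\le K$. Its first $p+1$ Taylor coefficients therefore determine $Z_i(1)$ to inverse-polynomial accuracy. These coefficients are given *exactly* by products of the tokens' jets. As a result, we incur one truncation error per query, and no truncation errors accumulate along the tree.

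**Lemma 5.1 (Informal version of Lemma C.2).** *From anchors with scaled error $\eta=n^{-o(1)}$, any true state can be recovered to error $n^{-c-2}$ using $O(\log n+m)$ operations on jets.*

### 5.3 Keeping the anchors valid

One edit moves every true state by at most $\Gamma^2$ (Lemma B.3). The anchor at rank $i$ thus remains valid for about $\eta i/\Gamma^2$ edits. Summing the required refresh rates gives a harmonic series, so $n^{o(1)}$ refreshes per edit suffice. The first $B$ tokens may lose validity at once, and we repair them directly.

The data structure computes each new anchor by querying itself. Lemma 5.1 turns a coarse estimate into a fine one, which is why the error does not grow over time.

A jet operation costs $\Gamma^{O(p)}$, and an edit needs $n^{O(1/p)}\Gamma^{O(1)}$ of them. Our choice of $p$ balances these two terms.

### 5.4 Lower bounds

We store one side of an Orthogonal Vectors instance in the text and write a query vector into the first token. If this vector reaches every token with constant amplitude, one more layer tests all the inner products.

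In an encoder, large logits amplify the first token by $e^R$ once. In a decoder, each layer can lengthen the informed prefix by a factor of $e^{\Omega(R)}$. This explains the two forms of $\Phi$. Below the threshold, the signal arrives with amplitude about $1/N$, and we read it through a product of several factors. This yields Theorem 4.3.

## 6 Extensions

Throughout this section, the model satisfies the assumptions of Theorem 4.1.

**Masked diffusion sampling.** Suppose the model has no time input and has a linear read-out, with polynomially bounded weights, onto a vocabulary of size $V$. A sampler runs for $k\le\mathrm{poly}(n)$ steps. Each step picks a position, by a fixed or random schedule, and replaces its token by a sample from the softmax at that position.

One query and one substitution simulate a step. Logit error $\delta$ changes its distribution by at most $e^{2\delta}-1$ in total variation. Coupling the steps and taking $c$ large simulates the whole trajectory within any inverse-polynomial total variation distance, in $(n+kV)\,n^{o(1)}$ time. For $k=n$ and $V=n^{o(1)}$, this is $n^{1+o(1)}$. Schedules that inspect the logits of every position at every step are not covered.

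**Leave-one-out evaluation.** For each token in turn, delete or mask it, query one output, and restore it. This gives all $n$ leave-one-out predictions in $n^{1+o(1)}$ time. For $V=n^{o(1)}$, it also gives the pseudo-log-likelihood of a masked language model [SLNK20], which is normally computed with $n$ forward passes.

**Maintaining a loss.** Suppose the loss is a sum of regular token-wise terms. Append a layer with one bidirectional head, zero logits, and the token's loss as its value. This at most doubles $\Phi$. One query, multiplied by $N$, now returns the total loss of the edited text.

## 7 Conclusion

We showed that smooth multi-layer transformers can be maintained under token edits in subpolynomial time when $\Phi=o(\log n)$. Under SETH, this threshold and the form of the running time are optimal. The results are asymptotic, and we do not claim that the algorithm is practical at current model sizes. The bounded-logit regime excludes heads that concentrate on one token of a long text. Our lower bounds show that fast guaranteed updates for such models need further assumptions on the weights or the inputs.

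# Appendix

**Roadmap.** Section A collects basic facts, and Section B proves the stability estimates. Sections C and D analyze queries and edits in exact arithmetic. Section E handles rounding and running time. Section F proves the lower bounds. Sections A–E use the assumptions of Theorem 4.1.

## A Basic Facts

**Fact A.1 (Polynomial features).** *We have $\Gamma=n^{o(1)}$. For complex $q,k$ with $\|q\|_2^2,\|k\|_2^2\le R+1$,*

$$
|\phi(q)^\top\phi(k)-e^{q^\top k}|\le\tau,\qquad\|\phi(q)\|_2\le e^{(R+1)/2}.
$$

*Proof.* The multinomial theorem gives $\phi(q)^\top\phi(k)=\sum_{j\le\kappa}(q^\top k)^j/j!$ and $\|\phi(q)\|_2^2\le e^{\|q\|_2^2}$. The omitted tail is at most $e^{R+1}(R+1)^\kappa/\kappa!\le\tau$.

Since $R=o(\log n)$, for each fixed $\gamma>0$ the integer $\lceil\gamma\log n\rceil$ eventually satisfies the inequality defining $\kappa$. Hence $\kappa=o(\log n)$. With $d_h=O(\log n)$, we get $\log r\le\kappa\log(e(1+d_h/\kappa))=o(\log n)$. ∎

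**Fact A.2 (Lipschitz bound).** *Let $f$ be holomorphic and bounded by $M$ on $\Omega^\delta$. For $x\in\Omega$ and $x'\in\Omega^\delta$,*

$$
\|f(x')-f(x)\|\le(2M/\delta)\|x'-x\|.
$$

*For a $\Lambda$-regular map, the constant is at most $\Lambda^3$.*

*Proof.* If $\|x'-x\|\ge\delta$, use the bound $M$. Otherwise, apply the Schwarz lemma to each coordinate on the complex line through $x$ and $x'$. ∎

**Fact A.3 (Messages).** *Let $b$ be a head of layer $\ell$. Let $h\in\Omega_{\ell-1}$, and let $h'$ lie in the complex $\Lambda^{-6}$-neighborhood of $\Omega_{\ell-1}$. Then*

$$
\|q_b(h')\|_2^2,\ \|k_b(h')\|_2^2\le R+1,\qquad\|\psi_b(h')\|\le\frac\Gamma2,\qquad\|\psi_b(h')-\psi_b(h)\|\le\frac\Gamma2\|h'-h\|.
$$

*Proof.* By Fact A.2, the squared norms exceed $R$ by at most $d_h\cdot2\Lambda\cdot\Lambda^3\Lambda^{-6}\le1$. Fact A.1 then bounds $\psi_b$ by $2e^R\Lambda$ on this neighborhood. Fact A.2 gives the Lipschitz constant $4e^R\Lambda^7\le\Gamma/2$. ∎

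## B Stability

We first perturb one layer, then the whole model, and finally the text.

### B.1 A single layer

**Lemma B.1 (One layer).** *Fix a text, a token $i$ and a layer $\ell$. Assume the following.*

- *The numbers $\delta,\mu\ge0$ satisfy $\delta+\mu\le\Lambda^{-12}$.*
- *The complex vectors $\widehat h$ and $\widehat h_{b,j}$ are within $\delta$ of $h_i^{\ell-1}$ and $h_j^{\ell-1}$, respectively.*
- *For each head $b$ of the layer,*

$$
(\nu_b,\zeta_b)=\sum_{j\in\mathcal N_b(i)}e^{q_b(\widehat h)^\top k_b(\widehat h_{b,j})}\,\bar v_b(\widehat h_{b,j})+\omega_b,\qquad\|\omega_b\|\le\mu e^{-R}|\mathcal N_b(i)|.
$$

*Then $|\zeta_b|\ge e^{-R}/2$, the point $(\widehat h,(\nu_b/\zeta_b)_b)$ is within $\Lambda^{-4}$ of the true argument of $g_\ell$, and*

$$
\|g_\ell(\widehat h,(\nu_b/\zeta_b)_b)-h_i^\ell\|\le\Lambda^{11}(\delta+\mu).
$$

*Proof.* Let $\theta=\Lambda^6(\delta+\mu)\le\Lambda^{-6}$. Each logit moves by at most $2d_h\Lambda\cdot\Lambda^3\delta\le\theta$, and each value moves by at most $\theta$. So each exponential is multiplied by a factor within $2\theta$ of $1$.

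Let $W\ge e^{-R}|\mathcal N_b(i)|$ be the true denominator. Then

$$
|\zeta_b/W-1|\le3\theta,\qquad\|\nu_b/W-o_{i,b}\|\le2\theta\Lambda+(1+2\theta)\theta+\theta\le5\Lambda\theta .
$$

Thus $|\zeta_b|\ge W/2$, and

$$
\|\nu_b/\zeta_b-o_{i,b}\|\le2(5\Lambda\theta+3\Lambda\theta)\le\Lambda^8(\delta+\mu)\le\Lambda^{-4}.
$$

Applying Fact A.2 to $g_\ell$ finishes the proof. ∎

We will iterate this lemma with a fixed $\mu$, taking $\delta_0=0$ and $\delta_\ell=\Lambda^{11}(\delta_{\ell-1}+\mu)$. Induction gives

$$
\delta_\ell+\mu\le\Lambda^{12\ell}\mu. \tag{2}
$$

The first assumption therefore holds in every layer whenever $\Lambda^{12m}\mu\le1$.

### B.2 The entire model

**Lemma B.2 (Stability under sources).** *Fix a text, and assume the following.*

- *We have $\tau\le\sigma\le1/\Gamma$.*
- *The vectors $\xi_i\in\mathbb C^D$, called sources, satisfy $\|\xi_i\|_{(i)}\le\sigma$.*
- *$\mathcal C$ is any set of heads, called clamped.*

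*Consider the system*

$$
Z_{i,b}=\xi_{i,b}+\begin{cases}S_{i,b}&b\in\mathcal C,\\ \sum_{j\in\mathcal N_b^-(i)}G_b(x_j,Z_j)&b\notin\mathcal C.\end{cases}
$$

*Then the following hold.*

- **Part 1.** *The system has a unique solution, and all its local runs are defined. The solution is holomorphic in the sources on a neighborhood of their allowed range.*
- **Part 2.** *For every token $i$, every layer $\ell$ and every head $b$ of that layer,*

$$
\|F(x_i,Z_i)-h_i^m\|\le\Gamma\sigma,\qquad\|G_b(x_i,Z_i)-\psi_b(h_i^{\ell-1})\|\le\frac{\Gamma^2\sigma}2,\qquad\|Z_i-S_i\|_{(i)}\le\Gamma^2\sigma .
$$

*Proof.* Set $\mu=re^{2R}\Lambda^2\sigma$, so that $\Lambda^{12m}\mu\le\Gamma\sigma\le1$. By triangularity, the system determines its blocks one layer at a time. We show by induction that the hidden vector $\widehat h_i^\ell$ of the local run on $(x_i,Z_i)$ is defined and lies within $\delta_\ell$ of $h_i^\ell$.

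Assume this for $\ell-1$, and let $b$ be a head of layer $\ell$. Put $\widehat h_{b,j}=h_j^{\ell-1}$ if $b\in\mathcal C$ and $j\in\mathcal N_b^-(i)$. Put $\widehat h_{b,j}=\widehat h_j^{\ell-1}$ otherwise. With $\widehat q=q_b(\widehat h_i^{\ell-1})$, the local run computes

$$
(\nu_b,\zeta_b)=\sum_{j\in\mathcal N_b(i)}\phi(\widehat q)^\top\phi(k_b(\widehat h_{b,j}))\,\bar v_b(\widehat h_{b,j})+\phi(\widehat q)^\top\xi_{i,b}.
$$

This has the form required by Lemma B.1, with

$$
\|\omega_b\|\le|\mathcal N_b(i)|\big(\tau\Lambda+\sqrt r\,e^{(R+1)/2}\sigma\big)\le\mu e^{-R}|\mathcal N_b(i)|.
$$

Here the first step uses Facts A.1 and A.3, and the second uses $\tau\le\sigma$. Lemma B.1 completes the induction.

**Proof of Part 1.** The construction leaves no choices. It is a finite composition of holomorphic maps, each evaluated at an interior point of its domain.

**Proof of Part 2.** By (2), every hidden vector is within $\Gamma\sigma$ of the true one. Fact A.3 gives the bound on messages. Summing over $j$ gives $\|Z_i-S_i\|_{(i)}\le\sigma+\Gamma^2\sigma/2\le\Gamma^2\sigma$. ∎

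When every head is clamped, the tokens decouple. The bounds on $F$ and $G$ then apply to any single vector $Z$ with $\|Z-S_i\|_{(i)}\le\sigma$. We call this the *local form* of Lemma B.2.

### B.3 The effect of one edit

**Lemma B.3 (One edit).** *An edit changes the true state of each surviving token by at most $\Gamma^2/2$. The true state of an inserted token is within $\Gamma^2$ of the old true state of either neighbor.*

*Proof.* A deletion reverses an insertion, so consider an insertion into a text of length $N$. Index the old tokens by their old ranks, and mark new quantities with a prime. Let

$$
\varepsilon_i^\ell:=\|h_i'^{\,\ell}-h_i^\ell\|,\qquad\Delta_\ell:=1+\sum_{i\le N}\varepsilon_i^\ell .
$$

We have $\Delta_0=1$, and we claim that $\Delta_\ell\le\Gamma$ for all $\ell$.

**Case 1: encoders.** The new token adds a term of norm at most $e^R\Lambda$ to each attention sum. Lemma B.1 allows this term with $\mu=e^{2R}\Lambda/N$. If $\Lambda^{12m}\mu\le1$, then (2) gives $\varepsilon_i^\ell\le\Lambda^{12m}\mu$. Otherwise, $\varepsilon_i^\ell\le2\Lambda\le2\Lambda^{12m+1}\mu$. In both cases, $\Delta_\ell\le1+2e^{2R}\Lambda^{12m+2}\le\Gamma$.

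**Case 2: other models.** Fix a token $i$ and a head $b$ of layer $\ell$, and let $w=|\mathcal N_b(i)|\ge i$. All logits are real and lie in $[-R,R]$. By Fact A.2, the term $e^{q^\top k}\bar v$ of token $j$ moves by at most $e^R\Lambda^7(\varepsilon_i^{\ell-1}+\varepsilon_j^{\ell-1})$. Including the new token, the exact numerator $\nu$ and denominator $\zeta$ each move by at most $e^R\Lambda^7(w\varepsilon_i^{\ell-1}+\Delta_{\ell-1})$.

Now use the identity

$$
o'-o=\frac{(\nu'-\nu)-o'(\zeta'-\zeta)}{\zeta},
$$

together with $\|o'\|\le\Lambda$ and $\zeta\ge we^{-R}$. Applying Fact A.2 to $g_\ell$ gives

$$
\varepsilon_i^\ell\le e^{2R}\Lambda^{12}\big(\varepsilon_i^{\ell-1}+\Delta_{\ell-1}/i\big).
$$

Since $\sum_{i\le N}1/i\le1+\log n$ and $\Lambda\ge\log n$, summing over $i$ yields $\Delta_\ell\le e^{2R}\Lambda^{14}\Delta_{\ell-1}$. Hence $\Delta_\ell\le e^{2mR}\Lambda^{14m}\le\Gamma$, which proves the claim.

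By Fact A.3, a state block in layer $\ell$ moves by at most $(\Gamma/2)\Delta_{\ell-1}\le\Gamma^2/2$. Finally, the states of adjacent tokens in one text differ by at most one message per block, and so by at most $\Gamma/2$. ∎

## C Fast Computation for Queries

**Lemma C.1 (Products of jets).** *The operation $*$ is associative, has identity $0$, and preserves triangularity in $y$.*

*Proof.* Suppress $t$, and first ignore truncation. Let $y'=y+\Pi P(y)$. Both $(P*Q)*U$ and $P*(Q*U)$ equal

$$
P(y)+Q(y')+U\big(y'+\Pi Q(y')\big).
$$

Every substituted series has zero constant term. Terms of degree above $p$ therefore never affect terms of degree at most $p$, so the equality survives truncation. The other two claims follow directly from the definition. ∎

**Lemma C.2 (Accuracy of queries, formal version of Lemma 5.1).** *Assume that all anchors are valid. Then the following hold.*

- **Part 1.** *State$(i)$ is within $2n\Gamma^2\tau\le n^{-c-2}/2$ of $S_i$.*
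- **Part 2.** *If $Z$ is within $n^{-c-2}$ of $S_i$, then $\|F(x_i,Z)-h_i^m\|\le n^{-c-1}$.*

*Proof.* Part 2 is the local form of Lemma B.2 with $\sigma=n^{-c-2}$. We prove Part 1 in two steps.

**Step 1: the Taylor polynomial is accurate.** For a head $b$ of layer $\ell$, the residual from Section 5.2 equals

$$
\rho_{i,b}=(A_{i,b}-S_{i,b})-\sum_{j\in\mathcal N_b^-(i)}\big(G_b(x_j,A_j)-\psi_b(h_j^{\ell-1})\big).
$$

The local form of Lemma B.2 gives $\|\rho_i\|_{(i)}\le2\Gamma^2\eta$. For $|t|\le K$, we therefore have

$$
\|(1-t)\rho_i\|_{(i)}\le4K\Gamma^2\eta=1/\Gamma .
$$

Apply Lemma B.2 with no clamped heads. It shows that (1) has a unique solution, holomorphic on a neighborhood of this disc, with $\|Z_i(t)-S_i\|\le n\Gamma$ on the disc.

By Cauchy's estimate, the coefficient of $t^j$ has norm at most $n\Gamma K^{-j}$ for $j\ge1$. Since $K\ge2$,

$$
\big\|[Z_i]_p(1)-Z_i(1)\big\|\le n\Gamma K^{-p}\le n\Gamma\tau .
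$$

At $t=1$ the sources vanish, so Lemma B.2 with $\sigma=\tau$ gives $\|Z_i(1)-S_i\|\le n\Gamma^2\tau$. Thus $[Z_i]_p(1)$ is within $2n\Gamma^2\tau$ of $S_i$.

**Step 2: the algorithm computes this value.** The anchors solve (1) at $t=0$, so $Z_i(0)=A_i$. Let $y_i(t):=Z_i(t)-(1-t)A_i$. Then $y_i(0)=0$, and (1) becomes

$$
y_{i,b}(t)=\sum_{j\in\mathcal N_b^-(i)}\mathcal J_{j,b}(t,y_j(t)). \tag{3}
$$

The bidirectional part $z(t):=(I-\Pi)y_i(t)$ does not depend on $i$, and $y_1=z$.

Let $P_i=J_1*\dots*J_i$ and $P_0=0$. We claim that, modulo $t^{p+1}$,

$$
y_i\equiv z+\Pi P_{i-1}(t,z),\qquad P_i(t,z)\equiv\sum_{j\le i}\mathcal J_j(t,y_j).
$$

Indeed, the second relation for $i-1$, together with (3), gives the first relation for $i$. The definition of $*$ then gives the second relation for $i$.

Taking $i=N$ and using (3) again shows that $z\equiv(I-\Pi)P_N(t,z)$. Since $P_N$ is triangular, $\ell$ rounds of the loop in State compute the blocks of $[z]_p$ in the first $\ell$ layers. The procedure therefore returns $[y_i]_p(1)$. This equals $[Z_i]_p(1)$, because $p\ge1$ and $(1-t)A_i$ vanishes at $t=1$. ∎

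## D Fast Computation for Edits

The *age* of a token is the number of edits applied since its last refresh. Initialization counts as a refresh of every token.

**Lemma D.1 (Ages).** *After each call to Edit, the token of rank $i$ has age at most $5i/B$.*

*Proof.* Suppose that this token $x$ has age at least $a$, where $1\le a\le i$. It was present and was not refreshed during the last $a$ calls. Throughout those calls, its rank was at most $i+a\le2i$.

Choose $s$ with $2i\le2^s<4i$. At this value of $s$, Line 6 made $aB$ choices during those calls, and $x$ was eligible each time. Every chosen token thus had a stamp older than that of $x$, and received a newer one. So the chosen tokens are distinct, and all were present before the $a$ calls.

At that time, each of them had rank at most $2^s+a<5i$. Hence $aB<5i$. Since $B\ge5$, the case $a=i$ is impossible, so the age is less than $i$. If the age is positive, we may take $a$ equal to it, and the bound follows. ∎

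**Lemma D.2 (Validity of the anchors).** *The following hold.*

- **Part 1.** *Between operations, $\|A_i-S_i\|\le1+\Gamma^2\cdot\mathrm{age}(i)$ for every $i$.*
- **Part 2.** *All anchors are valid between operations and whenever State is called.*

*Proof.* Solve computes the solution of Lemma B.2 with no sources and no clamped heads. Its error is at most $n\Gamma^2\tau\le\eta$, so both parts hold after Init.

Assume both parts before an edit. By Lemma C.2, the vector $Y$ in Line 1 has error at most $1$. We first show that all anchors are valid for the new text after Line 3. This is immediate when $N\le B$, so let $N>B$.

**Case 1: rank $i>B$.** A surviving token had rank at most $i+1$. Part 1 and Lemmas D.1 and B.3 give

$$
\|A_i-S_i\|\le1+\Gamma^2\Big(\frac{5(i+1)}B+1\Big)\le\frac{8\Gamma^2i}{B}\le\eta i .
$$

An inserted token has error at most $1+\Gamma^2$ by Lemma B.3, so it satisfies the same bound.

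**Case 2: rank $i\le B$.** Apply Lemma B.2 to the new text, with the bidirectional heads clamped and with $\xi_j=(I-\Pi)(Y-S_j)$. By Lemma B.3, $\|\xi_j\|\le2\Gamma^2$. These sources lie in bidirectional blocks, so

$$
\|\xi_j\|_{(j)}\le2\Gamma^2/N\le2\Gamma^2/B=:\sigma,
$$

and $\tau\le\sigma\le1/\Gamma$. Line 3 computes exactly the first $B$ states of the solution. Hence $\|A_i-S_i\|_{(i)}\le2\Gamma^4/B\le\eta$.

By Lemma C.2, each subsequent refresh installs an anchor with error at most $n^{-c-2}\le\eta$. Validity therefore persists through Lines 5 and 6, which proves Part 2.

Every anchor written in Lines 2 and 3 is refreshed in Line 5, and every refreshed token satisfies Part 1 with age zero. Every other token keeps its anchor and gains one unit of age, while its true state moves by at most $\Gamma^2$. This proves Part 1. ∎

## E Precision and Running Time

**Lemma E.1 (Precision).** *With fixed-point numbers of $\mathrm{polylog}(n)$ bits, rounding changes the result of State, and each evaluation of $F$, by at most $\tau$. The guarantees of Sections C and D continue to hold.*

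*Proof.* Note that $m,p\le\log n$.

**Local runs.** Suppose that $Z$ is real and $\|Z-S_i\|_{(i)}\le1/\Gamma$. By the proof of Lemma B.2, each regular map is evaluated within $\Lambda^{-4}$ of its real domain, and each denominator has modulus at least $e^{-R}/2$. Each layer thus amplifies small errors by $n^{O(1)}$. So $F$ and $G$ can be evaluated to $\beta$ bits in $\mathrm{poly}(\Gamma,\beta)$ time.

In Solve and in Line 3, compute each message to within $\tau$. The rounding errors then act as sources of scaled norm at most $\tau$ in the unclamped blocks. Both applications of Lemma B.2 in Lemma D.2 allow such sources.

**Leaves.** A jet is computed only from a valid anchor, which satisfies $\|A_i\|\le n\Gamma$. On the polydisc $|t|,\|y\|\le1/(4n\Gamma^2)$, the local form of Lemma B.2 applies to $(1-t)A_i+y$. Hence $\mathcal J_i$ is holomorphic and bounded by $2\Gamma$ there.

By Cauchy's estimate, its derivatives of order at most $p+1$ are bounded by $n^{O(p)}$ on the polydisc of half that radius. A forward difference with step $2^{-\beta}$ therefore gives any coefficient of $J_i$ with error $2^{-\beta}n^{O(p)}$. It uses at most $2^p$ evaluations to $O(p\beta)$ bits. The same estimate shows that the absolute coefficients of each coordinate of $J_i$ sum to at most some $C=n^{O(p)}$, with $C\ge1$.

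**Products.** Let $\lambda=(2nC)^{-m}$. For a polynomial $f$, put $|f|_\lambda=\sum_\alpha|f_\alpha|\lambda^{|\alpha|}$. This norm is submultiplicative, and truncation does not increase it. We claim that, in a product of at most $n$ jets, every coordinate in layer $\ell$ has norm at most $\frac12(2nC)^\ell\lambda$.

Such a coordinate is a sum of at most $n$ leaf coordinates. Their arguments are $t$ and earlier-layer coordinates of $y+\Pi P$, for partial products $P$. By induction on $\ell$, these arguments have norm at most $(2nC)^{\ell-1}\lambda\le1$. A leaf has no constant term, so it contributes at most $C(2nC)^{\ell-1}\lambda$. This proves the claim.

The same induction applies with $y$ replaced by each successive iterate $z$ in State. Hence all exact coefficients are at most $\lambda^{-p}=2^{\mathrm{polylog}(n)}$.

**Error propagation.** Each coefficient of a substitution is a polynomial of degree at most $p+1$ in the input coefficients, with $\Gamma^{O(p^2)}$ terms. One substitution thus amplifies errors below $1$ by at most $2^{\mathrm{polylog}(n)}$. Every node is computed from its current children, so an answer depends on the current leaves through $O(\log n+m)$ nested substitutions. The total amplification is $2^{\mathrm{polylog}(n)}$, regardless of the number of past edits.

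Thus $\mathrm{polylog}(n)$ bits make the added error at most $\tau$. The total error of State remains below $n^{-c-2}$, which is all that Query and Lemma D.2 require. ∎

**Lemma E.2 (Running time).** *Algorithm 1 satisfies the time and space bounds of Theorem 4.1.*

*Proof.* A jet has at most $D(D+2)^p$ coefficients. By Lemma E.1 and direct polynomial multiplication, computing a leaf, a product or a substitution takes $\Gamma^{O(p)}$ bit operations.

Finding a rank, finding the oldest stamp in a prefix, forming a prefix product, and repairing the AVL tree each touch $O(\log n)$ nodes. So State, Query and Refresh take $\Gamma^{O(p)}$ time. An edit makes $O(B\log n)$ refreshes and directly rewrites at most $B+1$ anchors. Its time is therefore $K\,\Gamma^{O(p)}$.

By the choice of $p$, both $\log K$ and $p\log\Gamma$ are $O(\sqrt{\log n\cdot\log\Gamma})$. Finally, Init performs $O(Nm)$ partial local runs and builds $O(N)$ nodes. ∎

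## F Lower Bounds

### F.1 Tools from previous work

In Orthogonal Vectors (OV), we are given two sets of $N$ vectors in $\{0,1\}^s$. We must decide whether some $x$ in the first set and some $y$ in the second satisfy $x^\top y=0$. We may assume that no vector is zero.

**Fact F.1 ([Wil05, IPZ01]).** *Under SETH, for every $\epsilon>0$ there is a constant $c_0$ such that OV with $s=\lceil c_0\log N\rceil$ cannot be solved in $O(N^{2-\epsilon})$ time.*

Each reduction below stores the first set in the text. For every $y$ in the second set, it makes $O(\log N)$ edits and one query at the last token. Running $O(\log N)$ independent copies and taking majorities handles randomized answers. Cost $N^{1-\Omega(1)}$ would then contradict Fact F.1.

Two of the reductions end with the same layer. We use the fact that $|\tanh z|\le1$ when $|\mathrm{Im}\,z|\le\pi/4$.

**Lemma F.2 (Test layer).** *Assume the following.*

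- *We have $s=O(\log n)$ and $\Lambda\ge\log^5n$.*
- *Every token holds vectors $x,u\in[-1,1]^s$ and a flag $\chi$, which is $1$ on data tokens and $0$ elsewhere.*
- *Each data token has $x\in\{0,1\}^s$ and $u=fy$, where $f=\Omega(1/\log n)$ may depend on the token.*

*Then there is a $\Lambda$-regular layer with zero logits whose output at the last token is at least $1/n$ if some data token has $x^\top y=0$, and is $n^{-\omega(1)}$ otherwise.*

*Proof.* Use the value map $\chi\cdot\big(1-\tanh(\log^3n\cdot x^\top u)\big)$, and output its average. On a data token, the value is $1$ if $x^\top y=0$ and is $e^{-\Omega(\log^2n)}$ otherwise. A complex perturbation of size $1/\Lambda$ moves the argument of $\tanh$ by at most $3s\log^3n/\Lambda=o(1)$, so the map is regular. ∎

### F.2 Proof of Theorem 4.2

Replace $R$ by $\min\{R,\log^2n\}$. This only shrinks the class of models, and it keeps $\Phi\ge\alpha\log n$. Let $a=\min\{1,\alpha/8\}$. Given an OV instance, choose $n=\lceil(N+1)^{1/a}\rceil$. Then $N+1\le\min\{n,e^{\Phi/8}\}$.

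**Construction.** A hidden vector is $(x,\chi,u,f)\in[0,1]^{2s+2}$. The first token is $(0,0,y,1)$. It is followed by one data token $(x,1,0,0)$ for each $x$ in the first set. Changing $y$ takes one substitution.

Let $\lambda=\Lambda/2$. Each of the first $m-1$ layers has one head, with query $\sqrt R$, key $\sqrt R\,f$ and value $(u,f)$. The layer keeps $(x,\chi)$ and replaces $(u,f)$ by $\tanh(\lambda o)$, applied entrywise. These maps are $\Lambda$-regular. Since $y$ is Boolean and $\tanh0=0$, every token always has $u=fy$.

We show that every token has $f\ge1/2$ after these layers.

**Encoders.** After the first layer, all tokens share the value $f=\tanh(\lambda e^R/(e^R+N))$. Each later layer maps $f$ to $\tanh(\lambda f)$. Using $\tanh z\ge\frac12\min\{1,z\}$ for $z\ge0$, after $\ell$ layers we have

$$
f\ge\tfrac12\min\big\{1,(\lambda/2)^\ell e^R/N\big\}.
$$

For $\ell=m-1$, the right side is $1/2$, because $e^R(\Lambda/4)^{m-1}\ge e^{\Phi/8}\ge N$.

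**Decoders.** Suppose that the first $w$ tokens have $f\ge1/2$, which holds initially with $w=1$. These tokens still have $f\ge1/2$ after the next layer.

Consider a token $i>w$. Among the tokens it sees, those with $f\ge1/4$ have total unnormalized weight at least $we^{R/2}$. The others have total weight at most $ie^{R/4}$. Its attention average of $f$ is therefore at least $\frac18\min\{1,we^{R/4}/i\}$. If $i\le we^{R/4}\lambda/8$, this average is at least $1/\lambda$, and the new value is at least $\tanh1>1/2$.

Each layer thus multiplies the length of this prefix by at least $\lfloor e^{R/4}\lambda/8\rfloor\ge e^{R/4}\Lambda^{1/4}$, until it covers the text. Since $m-1\ge m/2$, the total factor is at least $e^{\Phi/8}\ge N+1$.

In both cases, take the layer of Lemma F.2 as layer $m$. One query with error $n^{-3}$ decides whether $y$ has an orthogonal partner. Cost $n^{a-\epsilon}=O(N^{1-\epsilon})$ would contradict Fact F.1. ∎

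### F.3 Proof of Theorem 4.3

Take $c_0$ from Fact F.1 with $\epsilon=1/2$. Set

$$
\gamma:=\frac1{8\sqrt{c_0}},\qquad N:=\Big\lfloor\exp\big(4\gamma\sqrt{\log n\cdot\log\Lambda}\big)\Big\rfloor .
$$

Doubling $n$ changes $\log N$ by a factor of $1+o(1)$. Any OV instance of size $N_0$ can therefore be padded to such a size $N=N_0^{1+o(1)}$. Also, $\Lambda=N^{o(1)}$, because $\Lambda=n^{o(1)}$.

Split the $s$ coordinates into $k=\lceil s/\beta\rceil$ blocks of $\beta=\lfloor\frac12\log_2\Lambda\rfloor$ bits, padding with zeros. For large $n$,

$$
(k+1)\log(N+1)\le\frac{4c_0\log^2N}{\log\Lambda}\le64c_0\gamma^2\log n=\log n. \tag{4}
$$

**Construction.** For each block $j\in[k]$, a token holds two vectors $X_j,U_j\in[0,1]^{2^\beta}$, where the entries of $U_j$ sum to at most $1$. The width is $2k2^\beta\le\Lambda$.

- The first token has $X_j=0$, and $U_j$ is the one-hot encoding of block $j$ of $y$.
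- The data token for $x$ has $U_j=0$, and $X_j$ is the indicator of the $\beta$-bit strings orthogonal to block $j$ of $x$.

Both layers have zero logits. The first replaces each $U_j$ by its attention average. The second outputs the average of the value $\prod_{j\le k}X_j^\top U_j$. On the complex $1/\Lambda$-neighborhood of its domain, this polynomial is bounded by $(1+3/\sqrt\Lambda)^k\le2$. The model is therefore $(\Lambda,0)$-regular.

**Analysis.** After the first layer, every token holds the one-hot vectors scaled by some $f\ge1/(N+1)$. The value of a data token is then $f^k\cdot\mathbf 1[x^\top y=0]$.

If $y$ has no orthogonal partner, the output at the last token is $0$. Otherwise, it is at least $(N+1)^{-k-1}\ge1/n$ by (4). Error $n^{-3}$ distinguishes these cases. Cost $\exp(\gamma\sqrt{\log n\cdot\log\Lambda})=O(N^{1/4})$ would solve OV in $N_0^{5/4+o(1)}$ time, contradicting the choice of $c_0$. ∎

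### F.4 Proof of Theorem 4.4

**Proof of Part 1.** Let $n=N+1$, and use the text of Section F.2. The first layer averages $(u,f)$ with zero logits. This gives each token $u=fy$ with $1/n\le f\le1$. Its ReLU network then computes

$$
\mathrm{ReLU}\Big(f+\chi-1-\sum_{j\le s}\mathrm{ReLU}(u_j+x_j-1)\Big).
$$

For $x_j\in\{0,1\}$ and $u_j\in[0,1]$, the inner term equals $x_ju_j$. The expression is therefore $f\cdot\mathbf 1[x^\top y=0]$ on a data token and $0$ on the first token.

The second layer averages this quantity. Its output at the last token is at least $n^{-2}$ if $y$ has an orthogonal partner, and is $0$ otherwise. Fact F.1 gives the result.

**Proof of Part 2.** The first layer has one head with $d_h=2$. It rotates the query and key of the token of rank $i$ by $i$ radians. Let $n=(s+2)(N+1)$.

The text has blocks $0,1,\dots,s$, followed by the $N$ data tokens. Each block contains $N$ signal tokens and one spacer. Put $y_0=0$. The spacer is at the end of block $j$ if $y_j=0$, and at its front if $y_j=1$. Changing $y$ takes at most $2s$ edits and leaves the ranks of the data tokens unchanged.

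Let $\theta_i=(\cos i,-\sin i)$, which a rotation by $i$ sends to $(1,0)$. Tokens carry their queries, keys and values as coordinates, chosen as follows.

- A signal token of block $j$, whose rank is $i$ when $y_j=0$, has key $\theta_i$. Its value is the basis vector of $\mathbb R^{s+1}$ indexed by $j$.
- The data token of rank $i$ has query $\theta_i$.
- All other queries, keys and values are zero.

Under either mask, a data token sees all the blocks, and its logit on a signal token of block $j$ is $\cos y_j$. Coordinate $j$ of its attention output is thus $o_j=Ne^{\cos y_j}/W$, where its denominator satisfies $W\le en$.

The map $g_1$ keeps $(x,\chi)$ and sets $u_j=o_0-o_j$. Then

$$
u=fy,\qquad f=\frac{N(e-e^{\cos1})}{W}=\Omega(1/\log n).
$$

Take the layer of Lemma F.2 as the second layer. Rounding the vectors $\theta_i$ to $O(\log n)$ bits keeps their squared norms below $2$ and changes the output by at most $n^{-3}$. One query therefore decides whether $y$ has an orthogonal partner. Since $n=O(N\log N)$, cost $n^{1-\epsilon}$ would contradict Fact F.1. ∎
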